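# APPROXIMATION SCHEMES FOR HIERARCHICAL SURVIVABLE NETWORKS WITH FIXED PREMIUM DEMAND AND BOUNDED COST RATIO

Claude

*Autonomous unpublished manuscript*

A hierarchical survivable network connects every customer and gives a few of them higher grade service, back-up paths, or both. For the core two-tier models with proportional costs, the composite heuristic of Balakrishnan, Magnanti, and Mirchandani has tight worst-case ratios of 4/3 and 5/4, even when it solves each tier optimally. We ask whether every efficient method must lose a constant factor in coupling the tiers, and show that it need not. We give a deterministic polynomial-time approximation scheme for the multi-tier edge-failure model on arbitrary undirected graphs, assuming that the design must span all nodes, that the total number of premium paths is fixed, and that the ratio between the highest and lowest facility cost on each edge is bounded. With proportional costs, the last assumption is unnecessary for the classical hierarchical network design problem and for the full and partial back-up models with two primary nodes. Unless P = NP, these three problems have no fully polynomial scheme, and neither the bound on the number of paths nor the bound on the cost ratio can be removed from the general result.

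---

A carrier seldom owes the same service to everyone in its region. Most customers need only a connection. A few, such as a pair of data centers, pay for better transmission facilities and for protection against a cut cable. The carrier should plan these premium routes together with the rest of the network, because it connects at no further cost every ordinary customer that they pass. A route that is longer than necessary can therefore be the economical one.

Current et al. (1986) introduced the simplest model of this tradeoff. Their Hierarchical Network Design (HND) problem asks for a spanning tree whose path between two given nodes uses expensive primary facilities. Orlin showed that it is NP-hard even if costs are *proportional*, that is, if each primary cost is the same multiple of the corresponding secondary cost (see Balakrishnan et al. 1994). Balakrishnan et al. (1994) obtained a ratio of 4/3 for this case. Balakrishnan, Magnanti, and Mirchandani (1998), whom we cite as BMM, added back-up paths and formulated a general multi-tier model. Their composite heuristic takes the better of two designs, one built by upgrading a base network and one by completing a primary network. With proportional costs and optimally solved subproblems, its ratio is 4/3. For partial back-up with triangular costs, it is 5/4.

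Later research has strengthened the single-tier ingredients. Arkin and Hassin (2008) solved the spanning problem with two critical nodes exactly, and gave constant ratios for some cases with a few more. Bansal et al. (2023) gave a randomized approximation scheme for two-connecting a fixed number of terminals. Better ingredients, however, cannot lower the ratios 4/3 and 5/4, since BMM's worst-case examples already assume exact solutions to both subproblems. We know of no earlier polynomial-time method that improves on these ratios in general graphs, even for the HND problem.

This paper asks whether that loss belongs to the problem or only to the heuristic. We show that it disappears for spanning, edge-failure models with a fixed number of premium paths and a bounded cost ratio. The reason is structural. Some near-optimal design has a nested family of cuts, each containing a bounded number of edges from the premium routes and from one fixed minimum spanning tree. Moreover, all but a negligible part of the premium routes consists of edges in these cuts.

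The method borrows from work on routing problems. Blum et al. (2007) applied dynamic programming to the level cuts of a distance function. Nägele and Zenklusen (2019) and Traub et al. (2020) guessed several solution edges in each cut of a nested or laminar family. The latter paper also records a connectivity partition at each cut, as we do. In those papers the cuts are given or computed beforehand. Ours come from the dual variables of an unknown design. We can search for them nevertheless, because a cut is identified by the spanning tree edges that it contains, a device familiar from Karger (2000).

Section 1 describes the model. Section 2 proves the structural result, and Section 3 turns it into a polynomial-time approximation scheme (PTAS). Section 4 treats two-tier models with proportional costs and an arbitrary cost ratio. It also covers ring and path-failure models with triangular costs. Section 5 establishes the complementary hardness results.

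## 1. THE SPANNING MULTI-TIER DESIGN PROBLEM

Let $G=(N,E)$ be a connected undirected graph with $n$ nodes and $m$ edges. Parallel edges are permitted. For $S\subseteq N$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $a$ and an edge set $F$, write $a(F)=\sum_{e\in F}a_e$. Data are rational, instances are feasible, and $0<\varepsilon\le 1$. Stated running times omit a factor that is polynomial in the input size.

### 1.1. Problem Formulation

We represent the premium requirements by $p\ge1$ *commodities*. Commodity $j$ has an origin $s_j$, a destination $t_j\neq s_j$, and a positive integer demand $K_j$. The *premium demand* is $D=\sum_j K_j$.

A *flow* $f_j$ for commodity $j$ is an integer flow of value $K_j$ from $s_j$ to $t_j$ that sends at most one unit, in one direction, over each edge. Let $H_j$ be its support, and let $H=\bigcup_jH_j$. An edge set contains such a support exactly when it contains $K_j$ edge-disjoint $s_j$-to-$t_j$ paths. Different commodities may use the same edge.

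An edge $e$ that serves the set $J$ of commodities has a price $g_e(J)\ge0$, which is nondecreasing in $J$. Define
$$a_e=g_e(\emptyset),\qquad c_e=g_e(\{1,\dots,p\}).$$
The instance has *cost ratio* at most $R\ge 1$ if $c_e\le Ra_e$ for every edge.

**Problem [SFD] (Spanning Flow Design).** Choose flows $f=(f_1,\dots,f_p)$ and an edge set $X\supseteq H$, with $(N,X)$ connected, to minimize
$$Z(f,X)=\sum_{e\in X}g_e(J_e),\qquad\text{where } J_e=\{j: e\in H_j\}. \tag{1.1}$$

We call $(f,X)$ a *design* and denote the optimal value by $Z^*$.

### 1.2. Multi-tier Special Cases

BMM's edge-failure model has $L$ facility grades with costs $c^1_e\ge\dots\ge c^L_e$. Each requirement asks for a number of edge-disjoint paths between two nodes, using facilities of a stated grade or better. We consider *spanning* instances, in which every two nodes must be connected at grade $L$ or better.

Create one commodity for each further requirement. Let $g_e(J)$ be the cost of the best grade requested by a member of $J$, with $g_e(\emptyset)=c_e^L$. The resulting problem [SFD] is equivalent to the original, and its cost ratio is at most $R$ if $c^1_e\le Rc^L_e$ for all $e$. This formulation forbids edge duplication. To allow it, we supply $\max_jK_j$ parallel copies of each edge.

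The two-tier models have a set $P$ of primary nodes that includes the critical nodes 1 and 2. In BMM's terminology, they have the following commodities.

- **HND:** one primary commodity from 1 to 2, with demand 1.
- **KP-on-KPT:** one primary commodity from 1 to 2, with demand $K$. The case $K=2$ is the full back-up model **DP-on-DPT**.
- **SP-on-DPT** (partial back-up): a primary commodity with demand 1 and a secondary commodity with demand 2, both from 1 to 2.
- **DPST-on-DPT** and **ST-on-DPT:** the commodities of DP-on-DPT and SP-on-DPT, respectively, together with a unit primary commodity from node 1 to each node of $P\setminus\{1,2\}$.

### 1.3. A Completion Property

Fix a minimum spanning tree $T$ for the costs $a$. Clearly $a(T)\le Z^*$. A set $Y$ *completes* $F\subseteq E$ if $(N,F\cup Y)$ is connected. We use the following standard fact.

**Proposition 1.** *Every $F\subseteq E$ has a completion of minimum $a$-cost that is contained in $T\setminus F$.*

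**Proof.** Contract $F$ and run Kruskal's algorithm with an edge order that produces $T$ in $G$. The ends of each edge outside $T$ are joined by earlier edges, so the algorithm rejects it again. □

## 2. NARROW LAYERINGS OF NEAR-OPTIMAL DESIGNS

An optimal premium route need not be a shortest one. If a detour is very long, however, it pays to bypass the detour, even if we must keep it in place to serve its ordinary customers. We first express this observation through node potentials.

### 2.1. Node Potentials

A *$\Lambda$-potential* for the flow $f_j$ is a function $\pi:N\to\mathbb R$ satisfying
$$\pi(v)-\pi(u)\ge a_e\quad\text{if $e$ carries $f_j$ from $u$ to $v$}, \tag{2.1}$$
$$|\pi(v)-\pi(u)|\le\Lambda a_e\quad\text{if } e=\{u,v\}\notin H_j. \tag{2.2}$$

**Proposition 2.** *Let $\Lambda\ge1$. Suppose that the support $H'$ of every flow for commodity $j$ satisfies*
$$a(H_j\setminus H')\le\Lambda\,a(H'\setminus H_j). \tag{2.3}$$
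*Then $f_j$ has a $\Lambda$-potential.*

**Proof.** We apply the usual optimality argument for minimum cost flows. For each edge $e$ that carries $f_j$ from $u$ to $v$, create an arc $(v,u)$ of length $-a_e$. For each edge outside $H_j$, create two opposite arcs of length $\Lambda a_e$.

A simple directed cycle of negative length cannot use both arcs of one edge. Sending a unit around such a cycle would therefore give a flow that violates (2.3). So no negative cycle exists. Add a root with a zero-length arc to every node. The shortest path distances from this root satisfy (2.1) and (2.2). □

**Proposition 3.** *If the cost ratio is at most $R$, then for every $\eta>0$ some design has cost at most $(1+p\eta)Z^*$ and has a $(1+R/\eta)$-potential for each of its flows.*

**Proof.** Choose $(f,X)$ to minimize the perturbed objective
$$Z(f,X)+\eta\sum_j a(H_j).$$
Each support in an optimal design has $a$-cost at most $Z^*$. Comparison with that design gives $Z(f,X)\le(1+p\eta)Z^*$.

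Now replace $f_j$ by any flow with support $H'$, and replace $X$ by $X\cup H'$. By monotonicity, we pay more only on the edges of $H'\setminus H_j$, and the increase on such an edge is at most $c_e\le Ra_e$. Since the perturbed objective cannot decrease,
$$\eta\,a(H_j\setminus H')\le(R+\eta)\,a(H'\setminus H_j).$$
Proposition 2 now applies. □

### 2.2. From Potentials to Layers

A *layering* is a chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_q=N$. Its *layers* are the sets $S_i\setminus S_{i-1}$. An edge is *interior* if its ends lie in the same layer, and is *crossing* otherwise. For $F\subseteq E$, let $F^\circ$ and $F^\times$ be its interior and crossing edges. The *width* of the layering with respect to the flows $f$ is
$$\max_i|\delta(S_i)\cap(T\cup H)|.$$

**Theorem 4.** *Suppose that each flow $f_j$ has a $\Lambda$-potential. For every integer $k\ge1$, some layering has width at most $2(pk+D)$ and satisfies*
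$$a(H_j^\circ)\le\frac{K_j\Lambda}{k}\;a\big((T\cup H)\setminus H_j\big)\qquad\text{for all } j. \tag{2.4}$$

**Proof.** Let $\Gamma=T\cup H$. Let $\pi_j$ be the potential for $f_j$, and define $A_j(\theta)=\{v:\pi_j(v)\le\theta\}$. An edge $\{u,v\}$ with $\pi_j(u)\le\pi_j(v)$ belongs to $\delta(A_j(\theta))$ exactly when $\theta$ lies in the interval $[\pi_j(u),\pi_j(v))$. We call this its *$j$-interval*.

By (2.1), no edge carries $f_j$ into $A_j(\theta)$. The net outflow from this set is at most $K_j$, and so
$$|\delta(A_j(\theta))\cap H_j|\le K_j\qquad\text{for all }\theta. \tag{2.5}$$

Let $W_j$ be the set of levels $\theta$ for which $\delta(A_j(\theta))$ contains more than $k$ edges of $\Gamma\setminus H_j$. It is a finite union of intervals. Summing (2.2) over $\Gamma\setminus H_j$ shows that its total length satisfies
$$k\,|W_j|\le\Lambda\,a(\Gamma\setminus H_j). \tag{2.6}$$

The sets $A_j(\theta)$ with $\theta\notin W_j$ are nested and include $\emptyset$ and $N$. List the distinct ones as $\emptyset=A_{j,0}\subset A_{j,1}\subset\cdots$. By (2.5), each cut $\delta(A_{j,i})$ contains at most $k+K_j$ edges of $\Gamma$. Let $x_j(v)$ be the least $i$ with $v\in A_{j,i}$. Put two nodes in the same layer when they have the same vector $x(v)=(x_1(v),\dots,x_p(v))$, and order the layers lexicographically.

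To bound the width, consider $S_i$ with $0<i<q$, and let $y$ be the vector of its last layer. Take an edge $\{u,v\}$ with $u\in S_i$ and $v\notin S_i$. Let $j$ be the first coordinate in which $x(u)$ and $x(v)$ differ. Since $y$ lies lexicographically between these vectors, it shares their first $j-1$ coordinates, and
$$x_j(u)\le y_j\le x_j(v),\qquad x_j(u)<x_j(v).$$
The edge therefore belongs to $\delta(A_{j,y_j})$ or to $\delta(A_{j,y_j-1})$. Thus $2p$ cuts, two for each commodity, cover $\delta(S_i)$. Together they contain at most $2\sum_j(k+K_j)=2(pk+D)$ edges of $\Gamma$.

Finally, an edge $e\in H_j^\circ$ belongs to none of the cuts $\delta(A_{j,i})$, so its $j$-interval is contained in $W_j$. This interval has length at least $a_e$ by (2.1). By (2.5), no level lies in more than $K_j$ such intervals. Hence $a(H_j^\circ)\le K_j|W_j|$, and (2.6) gives (2.4). □

## 3. AN APPROXIMATION SCHEME FOR BOUNDED COST RATIOS

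Theorem 4 suggests that we account exactly for the crossing edges and treat the interior flow crudely. Within a layer, the algorithm routes each commodity separately and pays the top price $c_e$. It also ignores any customers that this interior flow happens to connect.

### 3.1. The Layering Algorithm

Fix an integer $w\geq 1$. A *state* $(S,C,\phi,\Pi)$ consists of

- a set $S\subseteq N$ with $|\delta(S)\cap T|\le w$;
- a set $C\subseteq\delta(S)$ of at most $w$ installed edges;
- a specification $\phi$ of each commodity's flow on each edge of $C$ (none, or one unit in a stated direction); and
- a partition $\Pi$ of $C$, which records the edges that are already connected inside $S$.

We join $(S,C,\phi,\Pi)$ by an arc to $(S',C',\phi',\Pi')$ if $S\subsetneq S'$ and the following conditions hold for the layer $B=S'\setminus S$.

**(a) Consistency.** We have $C\cap\delta(S')=C'\cap\delta(S)$, and $\phi$ and $\phi'$ agree on this set.

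**(b) Flow balance.** For each $j$, the flow specified on $C\cup C'$ extends to the edges inside $B$, with at most one unit per edge, so that the balance equations of commodity $j$ hold at every node of $B$. Let $\mu_j$ be the least $c$-cost of such an extension. Finding it is a minimum cost flow problem.

**(c) Connectivity.** Some set $Y$, consisting of all but at most $2w$ of the edges of $T$ inside $B$, passes the following test. Form an auxiliary graph whose nodes are the nodes of $B$ and the classes of $\Pi$. Include the edges of $Y$. For each $e\in C$ with an end in $B$, join that end to the class of $e$. Next, *attach* each $e\in C'$ to its class in $\Pi$ if $e\in C$, and to its end in $B$ otherwise.

- If $S'=N$, the auxiliary graph must be connected.
- If $S'\ne N$, every component must have an attached edge, and $\Pi'$ must group the edges of $C'$ by component.

Take $Y$ to be the passing set of least $a$-cost. The length of the arc is
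$$\sum_{e\in C'\setminus C}g_e(J_e)+a(Y)+\sum_j\mu_j, \tag{3.1}$$
where $\phi'$ determines $J_e$.

**Layering Algorithm.**

*Step 1.* Compute $T$ and construct the acyclic network of states and arcs.

*Step 2.* Find a shortest path from the state with $S=\emptyset$ to the state with $S=N$.

*Step 3.* Install the sets $C$, the sets $Y$, and the supports of the flow extensions that appear along this path.

**Proposition 5.** *The Layering Algorithm runs in time $(2^pm)^{O(w)}$. If a design $(f,X)$ has a layering of width at most $w$, then the algorithm returns a design of cost at most*
$$Z(f,X)+\sum_jc(H_j^\circ)-\sum_{e\in H^\circ}\big(g_e(J_e)-a_e\big). \tag{3.2}$$

**Proof.** A set $S$ is determined by $\delta(S)\cap T$ and by whether it contains one fixed node. So there are at most $2n^w$ choices for $S$. There are at most $(m+1)^w$ choices for $C$, $3^{pw}$ for $\phi$, and $m^w$ for $\Pi$. Evaluating an arc requires $p$ flow computations and the enumeration of at most $n^{2w}$ sets $Y$. These counts give the running time.

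*Every path yields a design that costs no more than its length.* Consider a path in Step 2, with states indexed $0,\dots,q$. By (a), an edge that appears in one set $C_i$ appears, with the same flows, in every state whose cut contains it. It is charged exactly once in (3.1). By (b), the flows on these edges and the extensions inside the layers combine into a flow for each commodity.

For $0<i<q$, consider the graph on $S_i$ formed by those edges of the sets $C$ and $Y$ that have both ends in $S_i$. We claim that each of its components meets an edge of $C_i$, and that $\Pi_i$ groups these edges by component. The claim follows by induction from (c). Indeed, the auxiliary graph of the $i$th arc is this graph with the components on $S_{i-1}$ shrunk to single nodes. Condition (c) on the last arc then shows that the installed network is connected.

An installed interior edge that carries flow costs at most $c_e$, which some $\mu_j$ includes. Any other installed interior edge costs $a_e$, which $a(Y)$ includes. So the design costs no more than the length of the path.

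*Some path has length at most (3.2).* Take the given design and layering. The set $X\setminus H^\times$ completes $H^\times$. By Proposition 1, some completion $Y^*\subseteq T\setminus H^\times$ satisfies
$$a(Y^*)\le a(X\setminus H^\times)=a(H^\circ)+a(X\setminus H). \tag{3.3}$$
Let $U=H^\times\cup Y^*$, a connected spanning subgraph of $T\cup H$. Define $C_i=U\cap\delta(S_i)$, take $\phi_i$ from $f$, and let $\Pi_i$ group $C_i$ by the components of $U$ inside $S_i$. The width bound makes these valid states.

Consecutive states satisfy (a). They satisfy (b) because $f_j$ itself supplies an extension. For (c), take $Y$ to be the edges of $Y^*$ inside $B$. These are all the edges of $U$ inside $B$, so $Y$ passes the test because $U$ is connected.

We must also check that $Y$ omits few tree edges. If $B=N$, then $Y=T$. Otherwise each component of $(B,Y)$ meets an edge of $C_{i-1}\cup C_i$, so there are at most $2w$ components. The edges of $T$ inside $B$ form a forest that contains $Y$. Hence $Y$ omits fewer than $2w$ of them.

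Crossing edges of $Y^*$ carry no flow and have price $a_e$. The length of this path is therefore at most
$$\sum_{e\in H^\times}g_e(J_e)+a(Y^*)+\sum_jc(H_j^\circ).$$
Substituting (3.3) gives (3.2). □

### 3.2. Worst-case Analysis

Apply Proposition 3 with $\eta=\varepsilon/(2p)$. The resulting design costs at most $(1+\varepsilon/2)Z^*$, and its flows have $\Lambda$-potentials with
$$\Lambda=1+2pR/\varepsilon\le3pR/\varepsilon.$$
Moreover, $a(T\cup H)\le Z^*+Z(f,X)\le\frac52Z^*$. Now apply Theorem 4 with $k=\lceil15pDR^2/\varepsilon^2\rceil$. Its layering satisfies
$$\sum_jc(H_j^\circ)\le R\sum_ja(H_j^\circ)\le\frac{RD}{k}\cdot\frac{3pR}{\varepsilon}\cdot\frac52Z^*\le\frac\varepsilon2Z^*.$$
The last sum in (3.2) is nonnegative. So the Layering Algorithm with $w=2(pk+D)$ returns a design of cost at most $(1+\varepsilon)Z^*$. The algorithm needs only the number $w$; the perturbed design and its potentials appear only in the analysis. This proves our main result.

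**Theorem 6.** *For problem [SFD] with cost ratio at most $R$, the Layering Algorithm finds a design of cost at most $(1+\varepsilon)Z^*$ in time $(2^pm)^{O(p^2DR^2/\varepsilon^2)}$. In particular, for fixed $D$ and $R$, the spanning multi-tier edge-failure problem has a deterministic PTAS, with or without edge duplication.*

The theorem allows any number of grades, and its costs need not be proportional or triangular. With $R=1$, it covers the single-tier spanning problem with a fixed number of critical nodes and fixed requirements among them.

## 4. TWO-TIER MODELS WITH PROPORTIONAL COSTS

Throughout this section, a secondary facility costs $a_e$ and a primary facility costs $ra_e$. The number $r\ge1$ is part of the input and may be arbitrarily large.

### 4.1. The HND, DP-on-DPT, and KP-on-KPT Problems

These models have one commodity, with demand $K$. If $r\le2$, Theorem 6 applies with $R=2$. If $r>2$, the premium for primary facilities can take the place of the perturbation, and we obtain a smaller width.

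Let $(f,X)$ be optimal. Replace $f$ by a flow with support $H'$, retain the abandoned edges as secondary facilities, and install primary facilities on $H'\setminus H$. Optimality implies
$$(r-1)\,a(H\setminus H')\le r\,a(H'\setminus H).$$
Since $r/(r-1)<2$, Proposition 2 gives a 2-potential. Theorem 4 with $k=\lceil2K/\varepsilon\rceil$ then gives a layering of width $O(K/\varepsilon)$ with
$$a(H^\circ)\le 2K\,a(T)/k\le\varepsilon Z^*.$$
With one commodity, $g_e(J_e)=c_e$ on $H$, and so (3.2) equals $Z^*+a(H^\circ)$. We have the following result.

**Theorem 7.** *With proportional costs, the KP-on-KPT problem can be solved within a factor $1+\varepsilon$ in time $m^{O(K/\varepsilon)}$ if $r>2$, and in time $m^{O(K/\varepsilon^2)}$ if $r\le 2$. In particular, the proportional cost HND and DP-on-DPT problems have a PTAS.*

### 4.2. Partial Back-up and Additional Primary Nodes

The *overlay subproblem* asks for an edge set of least $a$-cost that meets the primary requirements. The *base subproblem* is [SFD] with all prices equal to $a_e$. Let $Z_O$ and $Z_B$ be their optimal values. As BMM observe,
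$$Z^*\ge(r-1)Z_O+Z_B. \tag{4.1}$$

**Theorem 8.** *Consider a class of spanning, two-tier, edge-failure problems with proportional costs and fixed premium demand. If its overlay subproblem has a polynomial-time $\rho_O$-approximation, then for every fixed $\varepsilon$ the class has a polynomial-time $(1+\varepsilon)\rho_O$-approximation.*

**Proof.** If $r\le1+1/\varepsilon$, apply Theorem 6. Otherwise we use BMM's idea of completing an overlay solution. Install primary facilities on the approximate overlay solution. Solve the base subproblem by Theorem 6 with $R=1$, and install secondary facilities on those of its edges that are not yet installed.

This design is feasible and costs at most $r\rho_OZ_O+(1+\varepsilon)Z_B$. Since $r\le(1+\varepsilon)(r-1)$, inequality (4.1) completes the proof. □

**Corollary 9.** *With proportional costs, the edge-failure SP-on-DPT problem has a PTAS. For fixed $|P|$, the edge-failure ST-on-DPT problem has a PTAS and the DPST-on-DPT problem has a randomized PTAS.*

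**Proof.** The first two overlay subproblems are the shortest path problem and the Steiner tree problem with a fixed number of terminals. Both are polynomially solvable, the latter by the method of Dreyfus and Wagner (1971).

For the third, we use the following result of Bansal et al. (2023): for a fixed number of terminals and nonnegative costs, a randomized polynomial-time scheme finds a two-edge-connected subgraph that contains the terminals and costs at most $1+\varepsilon$ times the minimum.

A minimal optimal overlay consists of two edge-disjoint 1-to-2 paths and trees that join the remaining primary nodes to them. The union of the two paths is two-edge-connected. Let $Q$ contain the primary nodes on these paths and the nodes at which the trees attach. Then $|Q|\le|P|$, so we can enumerate all candidates for $Q$. For each one, apply the scheme of Bansal et al. to $Q$. Then shrink $Q$ to one node and add an optimal Steiner tree joining it to $P\setminus Q$. The best result has $\rho_O=1+\varepsilon$, and Theorem 8 applies. □

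For bounded $r$, Theorem 6 makes the last scheme deterministic.

### 4.3. Rings and Hard-wired Back-up Paths

General prices $g_e$ let us treat two more of BMM's models. Suppose that $G$ is a complete simple graph with $n\geq 3$ and that $a$ satisfies the triangle inequality.

In the *ring-on-tree* problem, a simple cycle of primary facilities must visit $h\ge3$ critical nodes and may visit other nodes. In the *path-failure* SP-on-DPT problem, the design must contain a primary 1-to-2 path $Q_1$ and a back-up 1-to-2 path $Q_2$ that shares no edge with $Q_1$. Both designs must be connected and span $N$.

**Corollary 10.** *With triangular, proportional costs, the ring-on-tree problem for fixed $h$ and the path-failure SP-on-DPT problem each have a PTAS.*

**Proof.** When we apply Theorem 6 to unit commodities, we may assume that each returned flow is a simple path, since discarding circulations raises no price.

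*Rings.* If $r>1+1/\varepsilon$, find a cheapest ring by enumerating the cyclic orders of the critical nodes, and add $T$. If this ring has $a$-cost $Z_O$, the design costs at most $rZ_O+a(T)$. Every design costs at least $(r-1)Z_O+a(T)$, so the ratio is at most $1+\varepsilon$.

Otherwise, for each cyclic order, create a unit commodity between each pair of consecutive critical nodes. Set $g_e(\emptyset)=a_e$ and $g_e(J)=r|J|a_e$ for $J\ne\emptyset$, and apply Theorem 6. For the correct order, an optimal ring design is an [SFD] design of the same cost. Conversely, the paths of an [SFD] design form a closed walk. Shortcut this walk to a simple cycle on the same nodes. The design stays connected, and its cost does not increase.

*Path failure.* Let $e_0=\{1,2\}$ and $G'=G-e_0$, and let $M'$ be the cost of a minimum spanning tree of $G'$. Any feasible design remains connected without $e_0$, and so costs at least $(r-1)a_{e_0}+M'$.

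Our first candidate is a primary facility on $e_0$ together with this tree. It costs $ra_{e_0}+M'$. It is optimal among designs with $Q_1=e_0$, and is within a factor $1+\varepsilon$ of the overall optimum if $r>1+1/\varepsilon$. For smaller $r$, we compute two more candidates and keep the best.

To cover $Q_2=e_0$, solve the HND problem on $G'$ by Theorem 7 and add a secondary facility on $e_0$.

If neither path is $e_0$, we may assume that the optimal design lies in $G'$. Apply Theorem 6 to $G'$ with two unit commodities from 1 to 2 and with prices
$$g_e(\emptyset)=g_e(\{2\})=a_e,\qquad g_e(\{1\})=ra_e,\qquad g_e(\{1,2\})=(r+1)a_e.$$
The optimal design is an [SFD] design of the same cost. In the returned design, shortcut the second path past every intermediate node that it shares with the first. Every edge of the first path meets one of its intermediate nodes, so the paths become edge-disjoint. Their union covers the same nodes as before, and the cost does not increase. □

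## 5. LIMITS ON APPROXIMATION SCHEMES

One construction shows that the preceding results cannot be strengthened in three natural directions. We reduce from the maximum cut problem in cubic graphs, which is NP-hard and has no PTAS unless P = NP (Berman and Karpinski 1999, Alimonti and Kann 2000). For the HND problem, part (i) below recovers Orlin's hardness result.

**Theorem 11.** *Fix a rational $r>1$. Unless P = NP:*

*(i) the HND, DP-on-DPT, and edge-failure SP-on-DPT problems with proportional costs of ratio $r$ have no fully polynomial approximation scheme;*

*(ii) the KP-on-KPT problem with proportional costs of ratio $r$ has no PTAS if $K$ is part of the input; and*

*(iii) the HND problem with unrelated costs and no bound on the cost ratio has no PTAS.*

**Proof.** Take a cubic graph with $\nu$ nodes. For a labeling $\sigma$ of its nodes by 0 and 1, let $\kappa(\sigma)$ be the number of edges whose ends have different labels. The maximum of $\kappa$ is at least $3\nu/4$.

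For each node $v$, join two new nodes $x_v$ and $y_v$ by two *routes*, numbered 0 and 1. Route $i$ has four edges of secondary cost 2. Its three intermediate nodes are labeled $(v,e,i)$, one for each edge $e$ at $v$. For each edge $e=\{u,v\}$ and each $i$, join $(u,e,i)$ to $(v,e,i)$ by a *strand*, which is a path of $\lambda$ edges of secondary cost 1. We assemble these pieces in two ways.

- The *series network* identifies each $y_v$ with the next node $x_{v'}$. Nodes 1 and 2 are its two extremes.
- The *parallel network* has new nodes 1 and 2 and zero-cost edges $\{1,x_v\}$ and $\{y_v,2\}$ for all $v$.

The *regular design* for $\sigma$ installs primary facilities on route $\sigma(v)$ for every $v$, and on all zero-cost edges. It then adds a cheapest completion, whose cost we find by Kruskal's algorithm. A strand contributes $\lambda-1$, $\lambda$, or $\lambda+2$ according as two, one, or none of its ends lie on primary routes. The two strands of an edge thus contribute $2\lambda$ if the edge is cut and $2\lambda+1$ otherwise. The regular design costs
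$$Z(\sigma)=8r\nu+3\lambda\nu+\tfrac32\nu-\kappa(\sigma). \tag{5.1}$$
Note also that a simple 1-to-2 path that enters a strand must traverse all of it.

*(i)* Use the series network with $\lambda=\lceil9r\nu/(r-1)\rceil$. For DP-on-DPT, add a zero-cost edge $\{1,2\}$; this does not change (5.1). For SP-on-DPT, add instead one more strand from 1 to 2, and install all of it in each regular design. This adds $\lambda$ to (5.1), which is one more than a cheapest completion would add. In all three cases, regular designs are feasible and cost at most $a(T)+8r\nu+1$.

Every feasible design contains a simple primary 1-to-2 path $Q$ other than the zero-cost edge. If $Q$ uses a strand, the design costs at least $a(T)+(r-1)\lambda\ge a(T)+9r\nu$, which exceeds the cost of every regular design.

Otherwise $Q$ consists of the routes of some labeling $\sigma$, and the design costs at least as much as the regular design for $\sigma$. For HND and DP-on-DPT this is immediate. For SP-on-DPT, the design contains a cycle. Deleting a cycle edge outside $Q$ saves at least 1 and leaves a completion of $Q$.

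The optimal value therefore determines the maximum cut. It is polynomially bounded in $\nu$, and the costs (5.1) differ by integers. A fully polynomial scheme would thus find a maximum cut.

*(ii)* Use the parallel network with $K=\nu$ and $\lambda=\lceil8r/(r-1)\rceil$. A feasible design with edge set $X$ contains $\nu$ edge-disjoint simple primary paths, one through each edge $\{1,x_v\}$. Such a path either uses a strand or follows a route of $v$. Suppose that $h$ of the paths use strands. Then the design costs at least
$$a(X)+(r-1)\big(8(\nu-h)+\lambda h\big).$$
Choose $\sigma$ to agree with the other $\nu-h$ paths. Adding the $h$ missing routes to $X$ shows that
$$Z(\sigma)\le a(X)+8h+8(r-1)\nu.$$
The first expression exceeds the second by $h\big((r-1)\lambda-8r\big)\ge0$. So we can convert any design into a regular one of no greater cost. Since $Z(\sigma)=O(\nu)$, equation (5.1) turns a PTAS for this problem into a PTAS for maximum cut.

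*(iii)* Use the series network with $\lambda=1$. Give route edges primary cost 4 and strand edges primary cost $21\nu$. Equation (5.1) holds with $r=2$, so every regular design costs less than $21\nu$. A design whose primary path uses a strand costs more than this. Any other design costs at least $Z(\sigma)$, where $\sigma$ describes its primary path. The conclusion follows as in (ii). □

## 6. CONCLUSION

In spanning edge-failure models with fixed premium demand and bounded cost ratio, coupling the tiers does not create a constant-factor barrier to approximation. Node potentials cut a near-optimal design into layers joined by few edges, and a single minimum spanning tree lets a dynamic program find these layers. Table I summarizes the consequences for proportional costs.

**Table I. Worst-case Ratios for Two-tier Models with Proportional Costs**

| Problem | Further assumptions | Composite heuristic* | This paper |
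|---|---|---|---|
| HND | none | 4/3 | $1+\varepsilon$ |
| DP-on-DPT | none | 4/3 | $1+\varepsilon$ |
| KP-on-KPT | fixed $K$ | 4/3 | $1+\varepsilon$ |
| SP-on-DPT, edge failure | none | 4/3 (5/4 if triangular) | $1+\varepsilon$ |
| SP-on-DPT, path failure | triangular costs | 5/4 | $1+\varepsilon$ |
| ST-on-DPT, edge failure | fixed number of primary nodes | 4/3 | $1+\varepsilon$ |
| DPST-on-DPT | fixed number of primary nodes | 4/3 | $1+\varepsilon$ (randomized if $r$ is unbounded) |
| Ring-on-tree | triangular costs, fixed number of critical nodes | 4/3 | $1+\varepsilon$ |

*These bounds grant the heuristic optimal solutions to both of its subproblems.

The exponents in our running times are large, so these results concern what is possible in polynomial time and do not yet give practical methods. Theorem 11 leaves room for a scheme whose exponent does not depend on $\varepsilon$.

Two modeling questions also remain. The first concerns the path-failure model without the triangle inequality or edge duplication. There, each path blocks the other, and the exchange argument of Proposition 3 fails. The second concerns arbitrarily many primary nodes. That case contains the Steiner tree problem and so has no PTAS unless P = NP, but we do not know whether the second tier makes it harder to approximate than the Steiner tree problem itself.

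## REFERENCES

Alimonti, P. and V. Kann. 2000. Some APX-completeness Results for Cubic Graphs. *Theoret. Comput. Sci.* **237**, 123–134.

Arkin, E. M. and R. Hassin. 2008. The k-path Tree Matroid and Its Applications to Survivable Network Design. *Discrete Optim.* **5**, 314–322.

Balakrishnan, A., T. L. Magnanti, and P. Mirchandani. 1994. Modeling and Heuristic Worst-case Performance Analysis of the Two-level Network Design Problem. *Mgmt. Sci.* **40**, 846–867.

Balakrishnan, A., T. L. Magnanti, and P. Mirchandani. 1998. Designing Hierarchical Survivable Networks. *Opns. Res.* **46**, 116–136.

Bansal, I., J. Cheriyan, L. Grout, and S. Ibrahimpur. 2023. Algorithms for 2-Connected Network Design and Flexible Steiner Trees with a Constant Number of Terminals. *Proc. APPROX/RANDOM*, LIPIcs **275**, 14:1–14:14.

Berman, P. and M. Karpinski. 1999. On Some Tighter Inapproximability Results. *Proc. ICALP*, LNCS **1644**, 200–209.

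Blum, A., S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff. 2007. Approximation Algorithms for Orienteering and Discounted-reward TSP. *SIAM J. Comput.* **37**, 653–670.

Current, J. R., C. S. ReVelle, and J. L. Cohon. 1986. The Hierarchical Network Design Problem. *Eur. J. Oper. Res.* **27**, 57–66.

Dreyfus, S. E. and R. A. Wagner. 1971. The Steiner Problem in Graphs. *Networks* **1**, 195–207.

Karger, D. R. 2000. Minimum Cuts in Near-linear Time. *J. ACM* **47**, 46–76.

Nägele, M. and R. Zenklusen. 2019. A New Dynamic Programming Approach for Spanning Trees with Chain Constraints and Beyond. *Proc. SODA*. Full version: arXiv:2301.09340.

Traub, V., J. Vygen, and R. Zenklusen. 2020. Reducing Path TSP to TSP. *Proc. STOC*. Full version: arXiv:1907.10376.
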